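\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\ind}[1]{\mathbf 1[#1]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Total variation on a chain by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov, Pock and Rol\'inek proved that total variation with convex piecewise-linear unary terms can be minimized on a chain of $n$ nodes in $O(n\log\log n)$ time. We give a short, self-contained proof of this theorem. The algorithm finds the optimal value of the middle node and continues with the two halves of the chain. It uses only sorting, binary search and min-plus products of $2\times2$ matrices. The same method gives the bound $O(n\log\log n)$ for trees and for piecewise-quadratic unaries.
\end{abstract}

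\section{Introduction}\label{sec:intro}
This note is about the problem
\begin{equation}\label{eq:main}
\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_j-x_i)
\end{equation}
on the chain $V=\{1,\ldots,n\}$, $E=\{(i,i+1)\mid 1\le i<n\}$, with the weighted and possibly asymmetric total variation terms
\[
f_{ij}(z)=\max\{w^-_{ij}z,\;w^+_{ij}z\},\qquad w^-_{ij}\le w^+_{ij}.
\]
The assumptions are those of Kolmogorov, Pock and Rol\'inek~\cite{KPR}:
\begin{itemize}
\item {\em Each $f_i:\mathbb R\to\mathbb R$ is convex and piecewise-linear. It is given by its $O(1)$ breakpoints and slopes.}
\item {\em The minimum in~\eqref{eq:main} is attained.}
\end{itemize}
Comparisons and arithmetic operations have unit cost. A minimizer is called {\em lowest} if it is componentwise at most every other minimizer. We reprove the main complexity result of~\cite{KPR} (Sec.~4.3, Proposition~6).

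\begin{theorem}[\cite{KPR}]\label{th:main}
A minimizer of~\eqref{eq:main} can be computed deterministically in $O(n\log\log n)$ time. If $f$ has a lowest minimizer, then that is the one computed.
\end{theorem}

The idea is as follows. Once the optimal values at the two ends of a subchain are known, the value at its midpoint can be compared with any number $\lambda$ by multiplying $2\times2$ matrices, one per edge. If these products have been tabulated for subchains of length up to $\log^4n$, then searching for the midpoint values is cheap. The tabulation amounts to $O(\log\log n)$ rounds of {\tt MergeSort}.

\subsection{Related work}

\paragraph{General graphs}
The level sets of a minimizer solve binary problems. This is due to Hochbaum~\cite{Hochbaum}; see also~\cite{Chambolle,DarbonSigelle}. We include the standard proof (Lemma~\ref{lemma:levels}), which combines the coarea formula with a lattice argument of Topkis~\cite{Topkis}. Level sets also underlie the recent min-max formulas for a single coordinate of the solution~\cite{ChatterjeeGhoshal}, which are not aimed at computation.

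\paragraph{Chains and trees}
On a chain, quadratic unaries can be handled in linear time~\cite{Johnson,KPR}. For piecewise-linear unaries there are several $O(n\log n)$ methods~\cite{DumbgenKovac,HochbaumLu}, including a very short one for the special case of isotonic regression~\cite{Rote}. On trees, the bound obtained in~\cite{KPR} is $O(n\log n)$.

\paragraph{The original proof}
The only earlier proof of Theorem~\ref{th:main} that we know of is the one in~\cite{KPR}. We take one key idea from it: subchains of polylogarithmic length are tabulated as functions of $\lambda$ by merging.

In~\cite{KPR} the tables feed a recursion over the range of {\em values}. That recursion selects pivots by a linear-time weighted median, splits a subsampled chain into runs, maintains an interval and two boundary labels for each run, and trims and duplicates tables as it goes. The table entries are clipping maps, composed by a three-case formula that has to be matched with a rule for the backward pass. A separate $O(n\log n)$ algorithm then fills in the remaining nodes. Recursing over {\em positions} makes all of this unnecessary. The subproblems are fixed in advance, the tables are never modified, and one rule computes every coordinate.

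The tools we use instead are classical. Solving a chain problem from its midpoint goes back to Hirschberg~\cite{Hirschberg}. Answering a batch of comparisons by one binary search, as in Lemma~\ref{lemma:search}, is a device of Megiddo~\cite{Megiddo}. Sharper methods for searching several sorted arrays are known~\cite{FredericksonJohnson}, but we will not need them.

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$. We write $u\wedge v$ and $u\vee v$ for the componentwise minimum and maximum, and $\ind{z>\lambda}$ for the componentwise indicator of $z>\lambda$. Fix a finite interval $[a,b]$ containing all breakpoints of the unary terms. We call $[a,b]^V$ the {\em box}.

\paragraph{Restriction to the box}
By the next lemma, it is enough to find the lowest minimizer of $f$ over the box.

\begin{lemma}\label{lemma:box}
The box contains a minimizer of $f$. It contains the lowest minimizer if there is one.
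\end{lemma}
\begin{proof}
Let $z$ be a minimizer, let $c$ be its projection onto the box, and put $z(t)=c+t(z-c)$ for $t\ge0$. Each $z_i(t)$ either is constant or stays in a half-line on which $f_i$ is affine. Also, $z_i\le z_j$ implies $z_i(t)\le z_j(t)$. Hence $f(z(t))$ is affine on $t\ge0$. It is minimal at $t=1$, so it is constant, and both $c=z(0)$ and $2z-c=z(2)$ are minimizers. If $z$ is lowest, then $z\le c$ and $z\le 2z-c$, so $z=c$.
\end{proof}

\paragraph{Level sets}
Let $g_i$ be the right derivative of $f_i$; it is non-decreasing and right-continuous. For $\lambda\in\mathbb R$ and $y\in\{0,1\}^V$ put
\[
G_\lambda(y)=\sum_{i\in V}g_i(\lambda)y_i+\sum_{(i,j)\in E}f_{ij}(y_j-y_i).
\]

\begin{lemma}[cf.~\cite{Hochbaum}]\label{lemma:levels}
Each $G_\lambda$ has a lowest minimizer $y(\lambda)$. Over the box, $f$ has a lowest minimizer $x$, and $\ind{x>\lambda}=y(\lambda)$ for all $\lambda\in[a,b)$.
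\end{lemma}
\begin{proof}
For $\lambda\le\mu$ and $u,v\in\{0,1\}^V$ we have
\begin{equation}\label{eq:exchange}
G_\lambda(u\vee v)+G_\mu(u\wedge v)\le G_\lambda(u)+G_\mu(v),
\end{equation}
because each node contributes $0$ or $g_i(\mu)-g_i(\lambda)$ to the right side minus the left side, and each edge contributes $0$ or $w^+_{ij}-w^-_{ij}$.

Let $y(\mu)$ be a minimizer of $G_\mu$ with the fewest ones. If $u$ minimizes $G_\lambda$ and $\lambda\le\mu$, then $u\wedge y(\mu)$ minimizes $G_\mu$ by~\eqref{eq:exchange}, and so $y(\mu)\le u$. Thus $y(\mu)$ is the lowest minimizer of $G_\mu$, and it is non-increasing in $\mu$. As $\mu$ decreases to $\lambda$, the vector $y(\mu)$ eventually equals a fixed $v\le y(\lambda)$. This $v$ minimizes $G_\lambda$ by right-continuity of the $g_i$, so $v=y(\lambda)$. Hence $y(\cdot)$ is right-continuous, and there is a point $x$ of the box with $\ind{x>\lambda}=y(\lambda)$ on $[a,b)$.

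For any $z$ in the box, integrating term by term gives
\[
f(z)=\sum_{i\in V}f_i(a)+\int_a^bG_\lambda(\ind{z>\lambda})\,d\lambda .
\]
The choice $z=x$ minimizes the integrand for every $\lambda\in[a,b)$, so $x$ minimizes $f$ over the box. Any other minimizer $z$ minimizes the integrand almost everywhere. Then $\ind{z>\lambda}\ge\ind{x>\lambda}$ almost everywhere, which means $z\ge x$.
\end{proof}

\section{The $O(n\log\log n)$ algorithm}\label{sec:chain}
We now compute the vector $x$ of Lemma~\ref{lemma:levels}. Let $N$ be the smallest power of two greater than $n$. Extend the chain to the nodes $0,\ldots,N$, giving the new nodes and edges zero terms. The old coordinates of $x$ do not change, and $x_0=x_N=a$.

\paragraph{Matrices}
For $l<r$ and $\lambda\in\mathbb R$ define a matrix $M^\lambda_{lr}$, indexed by $p,q\in\{0,1\}$, by
\[
M^\lambda_{lr}(p,q)=\min_{\substack{y_l,\ldots,y_r\in\{0,1\}\\ y_l=p,\;y_r=q}}\;\sum_{i=l+1}^r\big[g_i(\lambda)y_i+f_{i-1,i}(y_i-y_{i-1})\big].
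\]
Splitting the sum at a node $k$ with $l<k<r$ gives the min-plus product rule
\begin{equation}\label{eq:product}
M^\lambda_{lr}(p,q)=\min_{c\in\{0,1\}}\big[M^\lambda_{lk}(p,c)+M^\lambda_{kr}(c,q)\big].
\end{equation}

\paragraph{Tables}
Let $\Lambda_{lr}$ be the set of the $O(r-l)$ breakpoints of $f_{l+1},\ldots,f_r$. The map $\lambda\mapsto M^\lambda_{lr}$ is a right-continuous step function that jumps only at points of $\Lambda_{lr}$. The {\em table} of $[l,r]$ stores $\Lambda_{lr}$ as a sorted array, together with the matrix on each step. Looking up $M^\lambda_{lr}$ is a binary search. By~\eqref{eq:product}, the table of $[l,r]$ is obtained in $O(r-l)$ time by merging the tables of $[l,k]$ and $[k,r]$.

\paragraph{Bisection}
To compute $x_k$ from $x_l$ and $x_r$ we use two lemmas, proved in Sec.~\ref{sec:proof:test} and~\ref{sec:proof:search}.

\begin{lemma}\label{lemma:test}
Let $l<k<r$ and $\lambda\in[a,b)$, and put $p=\ind{x_l>\lambda}$, $q=\ind{x_r>\lambda}$. Then
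\begin{equation}\label{eq:test}
x_k\le\lambda\quad\Longleftrightarrow\quad M^\lambda_{lk}(p,0)+M^\lambda_{kr}(0,q)\;\le\;M^\lambda_{lk}(p,1)+M^\lambda_{kr}(1,q).
\end{equation}
Moreover, $x_k\in\Lambda_{lr}\cup\{a,b,x_l,x_r\}$.
\end{lemma}

\begin{lemma}\label{lemma:search}
Suppose that an unknown number $\xi$ occurs in one of $K$ sorted arrays with $S\ge2$ entries in total. Then $\xi$ can be found with $O(\log^2S)$ tests ``is $\xi\le\lambda$?'', where $\lambda$ is an entry, and $O(K\log^2S)$ further time.
\end{lemma}

Call a subinterval of $[0,N]$ {\em dyadic} if it has the form $[js,(j+1)s]$, where $j$ is an integer and $s\in\{1,2,4,\ldots,N\}$. Let $m$ be the smallest power of two with $m\ge\log^4N$.

\begin{algorithm}[!h]
\caption{Total variation on a chain}\label{alg:main}
\begin{algorithmic}[1]
\STATE build the tables of all dyadic intervals of length at most $m$, shortest first
\STATE set $x_0=x_N=a$
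\FOR{each dyadic interval $[l,r]$ of length $s\ge2$, longest first}
\STATE let $k=(l+r)/2$, and cut $[l,r]$ into $K=\max\{2,s/m\}$ equal pieces
\STATE find $x_k$ by Lemma~\ref{lemma:search} among the breakpoints of the pieces and $\{a,b,x_l,x_r\}$, using test~\eqref{eq:test}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each end of a dyadic interval is $0$, $N$, or the midpoint of a longer dyadic interval. So $x_l$ and $x_r$ are known when $[l,r]$ is reached. By Lemma~\ref{lemma:test}, line~5 then finds $x_k$ (a test with $\lambda=b$ is simply answered ``yes''). Every node other than $0$ and $N$ is a midpoint, so Algorithm~\ref{alg:main} computes $x$. By Lemma~\ref{lemma:box}, $(x_1,\ldots,x_n)$ is the required minimizer.

Line~1 takes $O(N)$ time for each length, hence $O(N\log m)$ in total. The pieces in line~4 are dyadic and have length at most $m$, so they have tables. To perform a test, we look up their $K$ matrices and multiply them by~\eqref{eq:product} to get $M^\lambda_{lk}$ and $M^\lambda_{kr}$. This takes $O(K\log s)$ time. The search runs over $K+1$ arrays with $O(s)$ entries in total, so line~5 takes $O(K\log^3s)$ time.

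There are $N/s$ intervals of length $s$. Together they cost
\[
O\Big(\frac Ns\log^3s\Big)=O(N)\quad\text{if }s\le m,
\qquad\quad
O\Big(\frac Nm\log^3N\Big)=O\Big(\frac N{\log N}\Big)\quad\text{if }s>m.
\]
At most $\log m$ lengths are of the first kind, and at most $\log N$ are of the second. The total time is therefore $O(N\log m)=O(n\log\log n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:test}}\label{sec:proof:test}
Let $\varphi(c)$ be the minimum of $G_\lambda(y)$ over all $y$ that have $y_k=c$ and agree with $y(\lambda)$ at the nodes $i\le l$ and $i\ge r$. By Lemma~\ref{lemma:levels}, such $y$ have $y_l=p$ and $y_r=q$. So $\varphi(c)$ equals $M^\lambda_{lk}(p,c)+M^\lambda_{kr}(c,q)$ plus a term independent of $c$.

If $x_k\le\lambda$, then $y_k(\lambda)=0$ and $\varphi(0)=\min G_\lambda\le\varphi(1)$. If $x_k>\lambda$, then $y_k(\lambda)=1$. As $y(\lambda)$ is lowest, no minimizer has $y_k=0$, and so $\varphi(0)>\min G_\lambda=\varphi(1)$. This proves~\eqref{eq:test}.

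Suppose that $x_k\notin\Lambda_{lr}\cup\{a,b,x_l,x_r\}$. Then $p$, $q$ and both matrices are constant for $\lambda$ near $x_k$. But the truth value of $x_k\le\lambda$ changes there, contradicting~\eqref{eq:test}.\qed

\subsection{Proof of Lemma~\ref{lemma:search}}\label{sec:proof:search}
Run a binary search in every array simultaneously. In each round, take the middle entries of the non-empty search ranges and sort them. One binary search in this sorted list, using $O(\log S)$ tests, decides for each middle entry $\lambda$ whether $\xi\le\lambda$. If so, remove $\lambda$ and all later entries from its range. If not, remove $\lambda$ and all earlier ones.

Apart from the tests, a round takes $O(K\log S)$ time. After $O(\log S)$ rounds all ranges are empty. An entry equal to $\xi$ can only have been removed by a middle entry equal to $\xi$. Hence $\xi$ is the smallest middle entry that received the answer ``yes''.\qed

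\subsection{Extensions}
The proof of Theorem~\ref{th:main} is now complete. We add two observations.

\paragraph{Memory}
As written, Algorithm~\ref{alg:main} stores $O(n\log\log n)$ numbers. The intervals with $s>m$, however, use only the tables of length $m$. The shorter tables can be discarded after merging and rebuilt later, for one interval of length $m$ at a time. This reduces the memory to $O(n)$.

\paragraph{Trees and piecewise-quadratic unaries}
Lemma~\ref{lemma:test} relies only on the fact that two nodes separate $k$ from the rest of the graph. This lets us improve the $O(n\log n)$ bound of~\cite[Sec.~4.2]{KPR}. We have not seen the following statement elsewhere; it is proved in Appendix~\ref{sec:tree}.

\begin{theorem}\label{th:tree}
Theorem~\ref{th:main} remains true if $(V,E)$ is any tree and the $f_i$ are convex piecewise-quadratic functions with $O(1)$ breakpoints.
\end{theorem}

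\section{Conclusion}
The $O(n\log\log n)$ bound follows from bisecting the chain and searching for each midpoint value in tables built by an interrupted {\tt MergeSort}. We chose the table length to keep the analysis short and make no claim about practical speed. We do not know whether~\eqref{eq:main} can be solved in linear time.

\appendix
\section{Proof of Theorem~\ref{th:tree}}\label{sec:tree}
We may assume $n\ge4$. The proof of Lemma~\ref{lemma:levels} used neither the chain structure nor piecewise linearity, so that lemma still holds.

\paragraph{The box}
Let $W=\sum_{(i,j)\in E}(|w^-_{ij}|+|w^+_{ij}|)$. For each unbounded piece $\lambda\mapsto\alpha\lambda+\beta$ of each $g_i$ with $\alpha>0$, enlarge $[a,b]$ to contain the two points $(\pm W-\beta)/\alpha$. A minimizer $z$ satisfies $|g_i(z_i)|\le W$ whenever $z_i$ is not a breakpoint, since otherwise moving $z_i$ alone would decrease $f$. So each coordinate $z_i\notin[a,b]$ lies in an unbounded piece on which $f_i$ is affine, and the proof of Lemma~\ref{lemma:box} applies unchanged.

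\paragraph{Clusters}
Dyadic intervals are replaced by the clusters of a tree contraction~\cite{MillerReif,TopTrees}. We recall the construction. Two edges with a common end are {\em mergeable} if this end has degree $2$, or if one of their other ends is a leaf. Merging deletes such a node of degree $2$ or such a leaf, and replaces the two edges by one edge joining the two remaining nodes. Let $T_0=(V,E)$, and obtain $T_{t+1}$ from $T_t$ by merging a maximal family of disjoint mergeable pairs. Such a family is found greedily, node by node, in time linear in the size of $T_t$. The merges do not interfere, because a deleted node touches no edge outside its own pair.

Suppose $T_t$ has $d\ge2$ edges and $P$ pairs are merged. Fewer than $d/2$ nodes have degree at least $3$, and they induce a forest. So at least $d/2$ edges have an end of degree at most $2$. Such an edge has a non-leaf end at which it is mergeable with every other edge. If it is unpaired, then by maximality it is the only unpaired edge at that end, and that end is one of the at most $3P$ nodes touched by pairs. Hence $d/2\le2P+3P$, that is, $P\ge d/10$. Therefore $T_t$ has at most $0.9^tn$ edges, and a single edge is left at some level $h=O(\log n)$. The whole construction takes $O(n)$ time.

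Each edge $e=\{l,r\}$ of $T_t$ stands for a subtree of $T_0$, its {\em cluster}. The clusters of one level partition $E$, and the cluster of $e$ meets the others only in $l$ and $r$. Assign every unary term to one incident edge of $T_0$. Let $M^\lambda_e(p,q)$ be the minimum of the part of $G_\lambda$ belonging to the cluster of $e$, subject to $y_l=p$ and $y_r=q$.

Suppose $e$ arises by merging $e'$ and $e''$ and deleting the node $k$. Let $H^\lambda(p,c,q)$ be the sum of the entries of $M^\lambda_{e'}$ and $M^\lambda_{e''}$ selected by $(y_l,y_k,y_r)=(p,c,q)$. As in~\eqref{eq:product}, we have $M^\lambda_e(p,q)=\min_cH^\lambda(p,c,q)$. For $\lambda\in[a,b)$, $p=\ind{x_l>\lambda}$ and $q=\ind{x_r>\lambda}$, the argument of Sec.~\ref{sec:proof:test} gives
\begin{equation}\label{eq:treetest}
x_k\le\lambda\quad\Longleftrightarrow\quad H^\lambda(p,0,q)\le H^\lambda(p,1,q).
\end{equation}

\paragraph{Tables}
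Now $M^\lambda_e$ is right-continuous and piecewise-affine in $\lambda$. Its table lists the maximal half-open intervals, or {\em steps}, on which all four entries are affine. Suppose the cluster of $e$ is the union of $K$ clusters of a lower level, whose tables have $Q\ge K$ steps in total on some half-open interval $I$. We claim that the table of $e$ has $O(Q)$ steps on $I$.

To see this, fix $p$ and $q$. Inequality~\eqref{eq:exchange} holds term by term, and the constraints $y_l=p$, $y_r=q$ are preserved by $\wedge$ and $\vee$. So, as in Lemma~\ref{lemma:levels}, the lowest labeling attaining $M^\lambda_e(p,q)$ is non-increasing and right-continuous in $\lambda$. Each of the $K+1$ ends of the smaller clusters thus changes its label at most once. Between these changes, $M^\lambda_e(p,q)$ is a fixed sum of entries of the $K$ matrices. This proves the claim.

Two tables are merged in linear time: overlay their steps, split a step wherever two competing affine functions cross, and fuse adjacent steps with equal formulas. By the claim, starting from the $K$ given tables, we can compute on $I$ the tables of all intermediate clusters up to $e$ in $O(Q)$ time per level.

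\paragraph{The algorithm}
Let $t_0$ be the first level with $0.9^{t_0}\le1/\log^4n$, or $h$ if that comes earlier. Then $t_0=O(\log\log n)$. Build the full tables of levels $0,\ldots,t_0$, in $O(n)$ time per level. Next undo the merges, from level $h$ downwards. For an edge $e$ created at level $t$, compute $x_k$ from $x_l$ and $x_r$ as follows.
\begin{itemize}
\item If $t\le t_0$, scan the tables of $e'$ and $e''$, splitting their steps also at $x_l$ and $x_r$. On each step of the overlay, test~\eqref{eq:treetest} is a linear inequality in $\lambda$. The value $x_k$ is the smallest $\lambda\in[a,b)$ that passes the test, or $b$ if there is none. This costs $O(n)$ per level.

\item If $t>t_0$, let the cluster of $e$ consist of $K$ clusters of level $t_0$. A test takes $O(K\log n)$ time, by lookups in their tables followed by $K-1$ merges of single matrices. Take as entries the ends of their steps in $[a,b]$, together with $a,b,x_l,x_r$. Let $\xi$ be the smallest entry with $x_k\le\xi$. For an entry $\lambda$, the tests $\xi\le\lambda$ and $x_k\le\lambda$ agree, so Lemma~\ref{lemma:search} finds $\xi$ in $O(K\log^3n)$ time.

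If $\xi=a$, then $x_k=a$. Otherwise find the largest entry $\xi'<\xi$ by a binary search in each array. On $I=[\xi',\xi)$ each of the $K$ tables has a single step. So we can compute the tables of $e'$ and $e''$ on $I$ and scan them in $O(K\log n)$ time. The value $x_k$ is the smallest $\lambda\in I$ that passes the test, or $\xi$ if there is none.

The numbers $K$ of one level add up to at most $n/\log^4n$. Hence these $O(\log n)$ levels cost $O(n)$ together.
\end{itemize}
To start the process we need $x$ at the two ends of the single edge $e=\{l,r\}$ of $T_h$. By Lemma~\ref{lemma:levels}, for $\lambda\in[a,b)$ we have $x_l\le\lambda$ if and only if $\min_qM^\lambda_e(0,q)\le\min_qM^\lambda_e(1,q)$, and likewise for $x_r$. The same search and scan, applied to this test and to the table of $e$, find both values in $O(n)$ time. The total time is $O(n\log\log n)$.\qed

\end{document}
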